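\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\vx}{\vec x}
\newcommand{\ve}{\vec e}
\newcommand{\vb}{\vec b}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Real summation methods and optimal control with delay]{Real summation methods in the optimal control problem with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study scalar retarded equations whose delay is distributed by a finite measure on $[-1,0]$ with $-1$ in its support. No summation method with real weights recovers all initial data from their eigenfunction expansions. In contrast, the series for the optimal null control at time $T>1$, with its terms suitably grouped, is Riesz summable, and we compute the critical order from the spectrum. If the measure has an atom at $-1$, no grouping is needed: the series converges for all data exactly when $T\ge2$, and for $T<2$ the least sufficient order is $2-T$.
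\end{abstract}
\maketitle

\section{Introduction}

Let $\mu$ be a finite complex measure on $[-1,0]$ whose support contains $-1$. This article concerns the equation
\begin{equation}\label{eq}
\dot x(t)=\int_{[-1,0]}x(t+\tau)\,d\mu(\tau)+u(t),\quad t>0,
\end{equation}
with the data
\[
x(0)=\xi,\quad x|_{(-1,0)}=x_0,\qquad \vx=(\xi,x_0)\in\cM=\CC\times L^2(-1,0).
\]
Fix $T>1$. Among the controls for which $x$ vanishes on $(T-1,T)$ there is exactly one of least norm in $L^2(0,T)$. We denote it by $\cL_T\vx$.

Let $i\Lambda$ be the spectrum of the homogeneous equation and let $P_\lambda$, $\lambda\in\Lambda$, be the spectral projections. The state and its optimal control have the formal expansions
\begin{gather}
\vx\sim\sum_{\lambda\in\Lambda}P_\lambda\vx,\label{state}\\
\cL_T\vx\sim\sum_{\lambda\in\Lambda}\cL_TP_\lambda\vx.\label{control}
\end{gather}
For $d\mu=d\delta_{-1}+\varphi\,d\tau$, $\varphi\in L^2(-1,0)$, Barkhayev and Lyubarskii \cite{BaL} found a summation method for \eqref{state}, and hence for \eqref{control}. Its weights, adapted from the work of Belov and Lyubarskii \cite{BeL}, are complex and oscillating. We ask whether such weights are really needed. Could a classical method with real weights, such as that of Fej\'er or Abel, be used instead?

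The answer is different for the two series. No method with real weights sums \eqref{state} for all $\vx$, whichever $\mu$ is taken (Theorem \ref{th:real}). For \eqref{control} the Riesz means suffice, once the eigenvalues are grouped into finite clusters along the sublevel sets of the characteristic function. Put
\begin{equation}\label{kappa}
\kappa=\liminf_{\lambda\in\Lambda,\ \lambda\to\infty}\frac{\Im\lambda}{\log|\lambda|}\in[1,\infty],\qquad \alpha_T=1-\kappa(T-1).
\end{equation}
The Riesz means of order $\alpha\ge0$ converge for all data if $\alpha>\alpha_T$, and diverge for some data if $\alpha<\alpha_T$ (Theorem \ref{th:main}). For $T>1+1/\kappa$ the grouped series converges unconditionally. For the equations of \cite{BaL} we have $\kappa=1$, there is no need to group, and the exact condition is $\alpha\ge2-T$ (Corollary \ref{cor}). For $\kappa>1$ we do not decide the case $\alpha=\alpha_T$.

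Convergence of exponential series for delay equations has been studied under various assumptions on the characteristic function; see \cite{BC}, \cite{BM}, \cite{VL}. For point delays the optimal controls are computed in \cite{Ba}. Sedletskii \cite{Se} obtained summation bases from exponential systems annihilated by measures of a special form. We know of no earlier result that excludes all real methods for \eqref{state} or gives the order of summability of \eqref{control}.

From \cite{BeL} and \cite{BaL} we take the scheme of estimating sums of residues by duality and the Carleson embedding theorem. No asymptotics of $\Lambda$ are available for a general $\mu$, so we integrate over level regions of the characteristic function, in the spirit of Carleson's contours (see \cite{Ga}). We control their size by a quantitative form of the Denjoy--Carleman--Ahlfors argument. To prove divergence we pass to a limit of translates of the characteristic function near its lowest zeros.

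\section{The homogeneous equation}

Let $x(t;\vx)$, $t\ge-1$, be the solution of \eqref{eq} with $u=0$. These solutions define a strongly continuous semigroup on $\cM$ with the generator
\[
A(v(0),v)=\Bigl(\int v\,d\mu,\ \dot v\Bigr),\qquad v\in W^{1,2}(-1,0).
\]
Its spectrum is $i\Lambda$, where $\Lambda$ is the zero set of
\[
D(z)=-iz+\hat\mu(z),\qquad \hat\mu(z)=\int e^{iz\tau}d\mu(\tau).
\]
Put $\ve_z=(1,e^{iz\tau})$. If $\lambda$ is a zero of multiplicity $m_\lambda$, the range of $P_\lambda$ is spanned by $\partial_z^j\ve_z|_{z=\lambda}$, $0\le j<m_\lambda$. See \cite{DM} for these facts and \cite{Le} for the theory of entire functions.

Throughout, $y=\Im z$, $H^2=H^2(\CC_+)$, $V$ is the total variation of $\mu$, and $\delta=1/100$. We work with the function
\[
f(z)=\frac{D(z)}{-iz}=1+\frac{i\hat\mu(z)}z,
\]
which satisfies
\begin{equation}\label{basic}
|f(z)-1|\le V e^{\max(y,0)}/|z|.
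\end{equation}
In particular,
\begin{equation}\label{height}
|f(z)-1|\ge\delta,\ \ |z|>V/\delta\quad\Longrightarrow\quad y\ge\log|z|-\log(V/\delta)>0,
\end{equation}
and so $\kappa\ge1$. The function $D$ belongs to the Cartwright class. Since $-1\in\operatorname{supp}\mu$, its indicator is $\max(\sin\theta,0)$. Therefore
\begin{equation}\label{density}
\sum_{|\lambda|\le R}m_\lambda\sim R/\pi,\qquad R\to\infty.
\end{equation}

The next two propositions are well known. We include the short proofs.

\begin{proposition}\label{p:complete}
The root vectors of $A$ are complete in $\cM$.
\end{proposition}

\begin{proof}
If $\vx$ is orthogonal to them, then $\langle\ve_z,\vx\rangle/D(z)$ is an entire function of exponential type. Its indicator is nonpositive, and it tends to zero along $\R$. Hence it vanishes, and $\vx=0$.
\end{proof}

Given $\vx=(\xi,x_0)$, put
\[
N(z)=\xi+iz\int_{-1}^0e^{-izs}x_0(s)\,ds-\int d\mu(\tau)\int_{-1}^\tau e^{iz(\tau-s)}x_0(s)\,ds .
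\]

\begin{proposition}\label{p:res}
We have $\|N/(z+i)\|_{H^2}\lesssim\|\vx\|$ and
\begin{equation}\label{res}
x(t;P_\lambda\vx)=-i\Res_{z=\lambda}\frac{e^{izt}N(z)}{D(z)}=\Res_{z=\lambda}\frac{e^{izt}N(z)}{zf(z)},\qquad t\ge-1.
\end{equation}
Also $\int_{-1}^\infty e^{-izt}x(t;\vx)\,dt=-N(z)/D(z)$ for large negative $y$.
\end{proposition}

\begin{proof}
The first integral in $N$ belongs to $H^2$, and the last term is bounded in $\CC_+$ by $V\|x_0\|$. This gives the estimate. The second component of $(iz-A)^{-1}\vx$ equals
\[
-e^{iz\tau}\frac{N(z)}{D(z)}-\int_{-1}^\tau e^{iz(\tau-s)}x_0(s)\,ds .
\]
Taking residues we get \eqref{res} for $t\le0$, and both sides solve the homogeneous equation. The last assertion is the Laplace transform of that equation.
\end{proof}

We shall also need a converse statement.

\begin{proposition}\label{p:test}
For each $h\in H^2$ there is $\vx\in\cM$ such that $\|\vx\|\lesssim\|h\|$ and
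\[
x(t;P_\lambda\vx)=\Res_{z=\lambda}e^{izt}h(z)/f(z)\qquad\text{whenever }\Im\lambda>1.
\]
\end{proposition}

\begin{proof}
Fix $a\in(0,1)$ such that $f$ has no zeros on the line $y=a$. Then $|f|\asymp1$ on this line. Define $v$, with $e^{at}v\in L^2(\R)$, by
\[
\int_\R e^{-izt}v(t)\,dt=-ih(z)/f(z),\qquad y=a.
\]
The distribution $\dot v-\int v(\cdot+\tau)\,d\mu(\tau)$ has the transform $zh(z)$, so it vanishes for $t>0$ by the Paley--Wiener theorem. Thus $\|v\|_{W^{1,2}(0,1)}\lesssim\|h\|$, and $v(t)=x(t;\vx)$ for $t>-1$, where $\vx=(v(0+),v|_{(-1,0)})$. On the line $y=a$ we obtain
\[
\frac{N}{zf}-\frac hf=-i\int_{-\infty}^{-1}e^{-izt}v(t)\,dt .
\]
The right-hand side belongs to the Hardy space in $y>a$. Hence the left-hand side has no poles there, and \eqref{res} applies.
\end{proof}

\section{Norm of the optimal control}

\begin{lemma}\label{l:cost}
For $T>1$ the operator $\cL_T:\cM\to L^2(0,T)$ is well defined, linear and bounded, and
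\[
\|\cL_T\vx\|\asymp\|x(\cdot\,;\vx)\|_{W^{1,2}(T-1,T)}.
\]
\end{lemma}

\begin{proof}
Let $Cu$ be the restriction to $(T-1,T)$ of the solution of \eqref{eq} with zero data. The operator $C:L^2(0,T)\to W^{1,2}(T-1,T)$ is bounded. It is also onto. Indeed, since $T>1$, any function in $W^{1,2}(T-1,T)$ extends to a function in $W^{1,2}(-1,T)$ vanishing on $[-1,0]$, and \eqref{eq} then defines $u$. So the restriction $C_1$ of $C$ to $(\ker C)^\perp$ is an isomorphism. The admissible controls are the solutions of $Cu=-x(\cdot\,;\vx)|_{(T-1,T)}$, and the smallest one is obtained by applying $C_1^{-1}$.
\end{proof}

In particular,
\begin{equation}\label{ulambda}
\|\cL_T\ve_\lambda\|\asymp|\lambda|\,e^{-(T-1)\Im\lambda}(\Im\lambda)^{-1/2},\qquad\lambda\in\Lambda,\ \Im\lambda>1.
\end{equation}

\section{Real weights and the expansion of the state}

By a \emph{mean with weights} $w(\lambda)$ we understand an operator $S=\sum w(\lambda)P_\lambda$ on $\cM$, where the sum is finite or converges strongly along some increasing sequence of finite sets exhausting $\Lambda$.

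\begin{theorem}\label{th:real}
Let $S_n$ be means with real weights $w_n(\lambda)$, and let $w_n(\lambda)\to1$ for each $\lambda\in\Lambda$. Then $\|S_n\|\to\infty$, so that $S_n\vx$ is unbounded for some $\vx\in\cM$. If the weights are nonnegative, then $\|S_n\vb\|\to\infty$ for $\vb=(1,0)$.
\end{theorem}

\begin{proof}
For the vector $\vb$ we have $N=1$. Let $S$ be a finite mean and $v(t)=x(t;S\vb)$. Since $D'(z)=-i\bigl(1-\int\tau e^{iz\tau}d\mu\bigr)$, formula \eqref{res} gives, for $t>0$,
\[
v(t)-\int\tau\,v(t+\tau)\,d\mu(\tau)=\sum_\lambda w(\lambda)\Res_{z=\lambda}e^{izt}\frac{D'(z)}{D(z)}=\sum_\lambda w(\lambda)m_\lambda e^{i\lambda t}.
\]
Fix a positive $\omega$ greater than the growth bound of the semigroup. Then $\Im\lambda>-\omega$ on $\Lambda$, and the left-hand side multiplied by $e^{-\omega t}$ has norm at most $C\|S\vb\|$ in $L^2(0,\infty)$. Integrate the identity against $e^{-Rt}$, $R\ge2\omega$, and take real parts. For $w\ge0$ we obtain
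\begin{equation}\label{trace}
\frac1{8R}\sum_{|\lambda|\le R}w(\lambda)m_\lambda\le\sum_\lambda w(\lambda)m_\lambda\frac{R+\Im\lambda}{|\lambda+iR|^2}\le CR^{-1/2}\|S\vb\| .
\end{equation}
The inequality between the outer terms passes to strong limits, so it holds for all means with nonnegative weights.

If $w_n\ge0$, then \eqref{trace} and \eqref{density} give $\liminf\|S_n\vb\|\ge c\sqrt R$ for every large $R$. Thus $\|S_n\vb\|\to\infty$. If the $w_n$ are only real, then $S_n^2$ is a mean with the weights $w_n^2\ge0$, and $\|S_n\|^2\ge\|S_n^2\vb\|\to\infty$.
\end{proof}

\section{Riesz means of the optimal control}

\subsection{Statement of the result}

Let $\Omega_k$ be the components of the set $\Omega=\{|f|<1/2\}$. They are bounded by Lemma \ref{l:diam} below. We call the finite sets $\Lambda_k=\Lambda\cap\Omega_k$ \emph{clusters}. If $0\in\Lambda\setminus\Omega$, we count $\{0\}$ as one more cluster. The clusters partition $\Lambda$ and do not depend on $T$. Put
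\[
Q_k=\sum_{\lambda\in\Lambda_k}P_\lambda,\qquad r_k=\min_{\lambda\in\Lambda_k}|\lambda|,\qquad
S_R^\alpha=\sum_{r_k<R}\Bigl(1-\frac{r_k}R\Bigr)^\alpha Q_k .
\]

\begin{theorem}\label{th:main}
Let $\mu$ be a finite measure on $[-1,0]$ with $-1\in\operatorname{supp}\mu$, let $T>1$ and $\alpha\ge0$, and let $\alpha_T$ be given by \eqref{kappa}.
\begin{enumerate}
\item[(i)] If $\alpha_T<0$ or $T\ge2$, then $\sum_k\cL_TQ_k\vx$ converges to $\cL_T\vx$ unconditionally in $L^2(0,T)$ for each $\vx\in\cM$.
\item[(ii)] If $\alpha>\alpha_T$ or $\alpha\ge2-T$, then $\cL_TS_R^\alpha\vx\to\cL_T\vx$ in $L^2(0,T)$ as $R\to\infty$ for each $\vx\in\cM$.
\item[(iii)] If $\alpha<\alpha_T$, then $\sup_R\|\cL_TS_R^\alpha\vx\|=\infty$ for some $\vx\in\cM$.
\end{enumerate}
\end{theorem}

\subsection{Estimates of the characteristic function}

Fix a number $\sigma$ such that either $\sigma=1$ or $1<\sigma<\kappa$, and put
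\[
\eta=\eta(z)=y-\sigma\log|z|.
\]
Constants may depend on $\mu$, $T$, $\alpha$ and $\sigma$.

\begin{lemma}\label{l:growth}
For $y\ge0$, $|z|\ge1$ we have $|f(z)-1|\lesssim\max(e^{\eta/\sigma},e^{\eta})$.
\end{lemma}

\begin{proof}
For $\sigma=1$ this is \eqref{basic}. Otherwise choose $\sigma<\sigma_1<\sigma_2<\kappa$. For real $s$ with $|s|$ large, $f$ has no zeros in the disc $|z-s|<\sigma_2\log|s|$. By \eqref{basic}, $\log|f|\le C\log|s|$ in this disc, and a branch of $\log f$ is $O(1/|s|)$ on its real diameter. By the Borel--Carath\'eodory inequality, $|\log f|\lesssim\log|s|$ for $|z-s|\le\sigma_1\log|s|$. The two constants theorem in the upper half of the smaller disc gives $|\log f(s+iy)|\lesssim|s|^{-c}\log|s|$ for $0\le y\le\frac12(\sigma+\sigma_1)\log|s|$, with some $c>0$. Hence $f$ is bounded on the set $\{y\ge0,\ |z|\ge1,\ \eta\le0\}$.

Split $\{y>0,\ |z|>1\}$ by the curve $\eta=0$. Consider $ze^{iz/\sigma}(f-1)$ where $\eta<0$, and $z^\sigma e^{iz}(f-1)$ where $\eta>0$. Their moduli are $e^{-\eta/\sigma}|f-1|$ and $e^{-\eta}|f-1|$. Each is bounded on the boundary of its region and grows at most polynomially inside. It remains to apply the Phragm\'en--Lindel\"of principle.
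\end{proof}

\begin{lemma}\label{l:channel}
Let $r\ge1$ and $L=C_0r^3$, where $C_0=400^2$. Let $F$ be analytic near $\Pi=\{r\le|\zeta|\le L,\ \Im\zeta\ge0\}$, and let
\[
|F|+|F-1|\le e^{2|\zeta|}\ \text{ on }\Pi,\qquad|F-1|\le\delta\ \text{ on }\Pi\cap\R.
\]
Then no path in $\Pi$ on which $|F|<1/2$ joins the two circular arcs of $\partial\Pi$.
\end{lemma}

\begin{proof}
Suppose there is such a path. It does not meet $\R$, and we may take it to be a simple polygonal cross-cut. It divides $\Pi$ into two quadrilaterals. In these, the moduli of the families of curves joining the arcs have sum at most $\pi/\log(L/r)$; see \cite[Ch.~4]{Ah}. So one quadrilateral is conformally equivalent to a rectangle $(0,l)\times(0,\pi)$ with $l\ge2\log(L/r)$, whose left and right sides correspond to the inner and outer arcs. Transfer $F$ to this rectangle. Then $|F-1|\le\delta$ on one horizontal side and $|F|\le1/2$ on the other.

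Consider the point $s+i\pi/2$ with $e^s=400r$. Then $e^{l-s}\ge400L$. By comparison with a half-strip, the harmonic measure of the left side at this point is at most $\frac4\pi\arctan e^{-s}\le1/(200r)$. Likewise that of the right side is at most $1/(200L)$. The horizontal sides have equal measures, not less than $0.495$. Thus at this point
\[
\log|F|\le0.02+0.495\log\frac{1+\delta}2<\log\frac34,\qquad
\log|F-1|\le0.02+0.495\log\frac{3\delta}2<\log\frac14 .
\]
This contradicts $|F|+|F-1|\ge1$.
\end{proof}

\begin{lemma}\label{l:diam}
Each $\Omega_k$ is bounded, and a bounded set meets only finitely many of them. Moreover,
\[
\diam\Omega_k\lesssim(1+|\eta(z_0)|)^9\qquad\text{for all }z_0\in\Omega_k,\ |z_0|\ge1.
\]
\end{lemma}

\begin{proof}
Let $z_0\in\Omega_k$. By \eqref{basic} and \eqref{height} we may apply Lemma \ref{l:channel} to $F=f$ with $r=1+|z_0|+V/\delta$. This gives
\begin{equation}\label{global}
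\diam\Omega_k\lesssim(1+|z_0|)^3.
\end{equation}
A bounded component contains a zero of $f$ by the minimum principle. The first two assertions follow, and in the third we may assume that $|z_0|$ is large.

Put $y_*=\sigma\log|z_0|-c_1$. If the constant $c_1$ is large enough, Lemma \ref{l:growth} and \eqref{basic} give
\[
|f(z)-1|\le\delta e^{\max(y-y_*,0)}\qquad\text{for }|z|\ge|z_0|/2.
\]
In particular $y>y_*$ on this part of $\Omega$. Let $r=1+\Im z_0-y_*=1+c_1+\eta(z_0)$. If $C_0r^3+r\le|z_0|/2$, then Lemma \ref{l:channel} applies to $F(\zeta)=f(\Re z_0+iy_*+\zeta)$ and shows that $\diam\Omega_k\le2C_0r^3$. Otherwise $|z_0|\lesssim r^3$, and we use \eqref{global}.
\end{proof}

Fix $R_0>2\sigma+4$ so large that $y>4$ on $\Omega\cap\{|z|>R_0\}$. Let $U=\{y>0,\ |z|>R_0\}$, and let $dm$ denote area.

\begin{lemma}\label{l:carleson}
For each $c>0$ the measure $d\nu=e^{-c|\eta|}(1+|f'|\mathbf 1_\Omega)\mathbf 1_U\,dm$ is a Carleson measure in $\CC_+$. Consequently $\int|gq|\,d\nu\lesssim\|g\|\,\|q\|$ for $g,q\in H^2$.
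\end{lemma}

\begin{proof}
Let $z\in\Omega\cap U$. The nonnegative function $\log(1+|f|^2)$ has the Laplacian $4|f'|^2/(1+|f|^2)^2$. By Lemma \ref{l:growth} this function is $O(1+|\eta(z)|)$ in the disc of radius $4$ about $z$. Jensen's formula gives
\[
\int_{\Omega\cap\{|\zeta-z|<2\}}|f'|^2\,dm\lesssim1+|\eta(z)|.
\]
So a unit square containing a point $z\in U$ has $\nu$-measure $O(e^{-c|\eta(z)|/2})$. Since $\partial\eta/\partial y\ge1/2$ in $U$, the vertical strips of width one have uniformly bounded measures. Also, the density of $\nu$ is at most one for $y<1$. These two facts give the Carleson condition. The last assertion is the embedding theorem \cite[Ch.~II]{Ga}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}, parts (i) and (ii)}

{\bf a.} Put $\beta=1-\sigma(T-1)<1$. We shall prove that $\|\cL_T\sum w_kQ_k\|$ is uniformly bounded in each of the following cases:
\begin{enumerate}
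\item[(A)] $\beta\le0$, $|w_k|\le1$, and only finitely many $w_k$ are nonzero;
\item[(B)] $0<\beta\le\alpha$ and $w_k=\psi(r_k)$, where $\psi(r)=(1-r/R)_+^\alpha$, $R\ge1$.
\end{enumerate}
This suffices. Indeed, $\sigma$ can be chosen so that $\beta\le0$ in (i) and $\beta\le\alpha$ in (ii), and the required convergence holds on the span of the root vectors, which is dense by Proposition \ref{p:complete}.

We call $\Lambda_k$ \emph{remote} if $\Omega_k\subset\{|z|>R_0+1\}$. The other clusters, including $\{0\}$ if it is one, are finite in number and contribute a bounded amount. We omit them and write $\sum'$ for the sum over the remote ones.

Let $\|\vx\|\le1$ and $v(t)=x(t;\sum'w_kQ_k\vx)$. By Lemma \ref{l:cost} we have to estimate
\[
I=\int_{T-1}^Tv^{(j)}(t)p(t)\,dt,\qquad j=0,1,\quad\|p\|_{L^2}\le1 .
\]
Put $q(z)=\int_0^1e^{izt}p(T-1+t)\,dt$ and $g=N/(z+i)$. These functions have bounded norms in $H^2$. By \eqref{res},
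\[
I={\sum_k}'w_k\sum_{\lambda\in\Lambda_k}\Res_{z=\lambda}\frac Hf,\qquad H(z)=(iz)^je^{iz(T-1)}q(z)\frac{N(z)}z,
\]
and in $U$ we have
\begin{equation}\label{H}
|H|\lesssim|z|e^{-(T-1)y}|gq|=|z|^\beta e^{-(T-1)\eta}|gq|.
\end{equation}

\medskip
{\bf b.} \underline{Passage to an area integral.} Let $\chi=\chi_0(|f|)$, where $\chi_0$ is smooth, $0\le\chi_0\le1$, $\chi_0=1$ on $[0,1/4]$ and $\chi_0=0$ on $[1/3,\infty]$. Then $|\nabla\chi|\lesssim|f'|\mathbf 1_\Omega$. In case (A) put $\Phi=0$. In case (B) put
\[
\Phi(z)=\min(1,y_+)\,\min\bigl(1,(|z|-R_0)_+\bigr)\int_{|z|}^{|z|+1}\psi(r)\,dr .
\]
The function
\[
\Psi=(1-\chi)\Phi+\chi{\sum_k}'w_k\mathbf 1_{\Omega_k}
\]
is Lipschitz and has compact support contained in $\overline U$. It equals $w_k$ near a remote cluster $\Lambda_k$ and vanishes near the other clusters. Since $H$ is analytic off the origin, the Cauchy--Pompeiu formula gives
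\begin{equation}\label{dbar}
I=-\frac1\pi\int_UH\Bigl(\frac1f-1\Bigr)\bar\partial\Psi\,dm .
\end{equation}
Wherever $\bar\partial\Psi\ne0$ we have $|f|\ge1/4$, and hence, by Lemma \ref{l:growth},
\begin{equation}\label{inv}
|1/f-1|\lesssim\min(1,|f-1|)\lesssim\min(1,e^{\eta/\sigma}).
\end{equation}

\medskip
{\bf c.} \underline{Case (A).} Here $|\bar\partial\Psi|\lesssim|f'|\mathbf 1_\Omega$. By Lemma \ref{l:growth}, $\eta$ is bounded below on $\Omega\cap U$. As $\beta\le0$, the integrand in \eqref{dbar} is at most $Ce^{-(T-1)|\eta|}|f'|\mathbf 1_\Omega|gq|$. Lemma \ref{l:carleson} gives $|I|\lesssim1$.

\medskip
{\bf d.} \underline{Case (B).} We have, uniformly in $R\ge1$,
\begin{equation}\label{psi}
|\psi(r)-\psi(r')|\lesssim(1+|r-r'|)\,r^{-\beta},\qquad r\ge1,\ r'\ge0.
\end{equation}
If $|r-r'|\ge r/2$, this holds because $\beta<1$. Otherwise the left-hand side vanishes unless $r\le2R$, and it is always at most $C(|r-r'|/R)^{\min(\alpha,1)}$.

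First consider the part of $U$ covered by the strip $0<y\le1$, the disc $|z|\le R_0+1$, and the components $\Omega_k$ that are not remote. It lies in a fixed horizontal strip, and $|\bar\partial\Psi|\lesssim1$ on it. By \eqref{basic}, \eqref{H} and \eqref{inv} the integrand is $O(|gq|)$ there. So this part contributes $O(1)$.

On the rest of $U$ the first two factors of $\Phi$ equal one, and
\[
\bar\partial\Psi=(1-\chi)\bar\partial\Phi+{\sum_k}'(w_k-\Phi)\mathbf 1_{\Omega_k}\bar\partial\chi .
\]
By \eqref{psi}, $|\bar\partial\Phi|\lesssim|z|^{-\beta}$, and $|w_k-\Phi|\lesssim(1+\diam\Omega_k)|z|^{-\beta}$ on $\Omega_k$. Lemma \ref{l:diam} now gives
\[
|\bar\partial\Psi|\lesssim|z|^{-\beta}(1+|\eta|)^9(1+|f'|\mathbf 1_\Omega).
\]
Since $1/\sigma-(T-1)=\beta/\sigma$, estimates \eqref{H} and \eqref{inv} give
\[
|H(1/f-1)|\lesssim|z|^\beta e^{-2c|\eta|}|gq|,\qquad 2c=\min(T-1,\beta/\sigma)>0.
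\]
The powers of $|z|$ cancel, and $|I|\lesssim1$ by Lemma \ref{l:carleson}. \qed

\subsection{Proof of Theorem \ref{th:main}, part (iii)}

Now $\kappa<\infty$ and $0\le\alpha<1$. Suppose that the means are bounded for every $\vx$. Then $\sup_R\|\cL_TS_R^\alpha\|<\infty$ by the Banach--Steinhaus theorem. We shall deduce that $\alpha\ge\alpha_T$.

\medskip
{\bf a.} \underline{Reduction to an inequality for $f$.} We use the classical representation of smooth multipliers through Riesz means. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$, and put
\[
K(s)=\frac1{\Gamma(1+\alpha)\Gamma(1-\alpha)}\int_s^\infty(t-s)^{-\alpha}\psi''(t)\,dt .
\]
This function is bounded, vanishes for $s\ge1$, and is $O(|s|^{-2})$ at $-\infty$. By Fubini's theorem, $\psi(r)=\int_r^\infty(s-r)^\alpha K(s)\,ds$. Hence for $\rho\ge1$
\begin{equation}\label{bump}
\Bigl\|\cL_T\sum_k\psi(r_k-\rho)Q_k\Bigr\|=\Bigl\|\int_0^{\rho+1}R^\alpha K(R-\rho)\,\cL_TS_R^\alpha\,dR\Bigr\|\lesssim\rho^\alpha .
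\end{equation}

For $\lambda\in\Lambda_k$ put $\rho(\lambda)=r_k$, and let $E(\lambda)$ be the union of the clusters $\Lambda_l$ with $|r_l-\rho(\lambda)|<1$. This is a finite set. Since $\rho(\lambda)\to\infty$ as $\lambda\to\infty$, it lies in $y>1$ when $|\lambda|$ is large. Put
\[
B_\lambda(z)=\prod_{\gamma\in E(\lambda)}\Bigl(\frac{z-\gamma}{z-\bar\gamma}\Bigr)^{m_\gamma}.
\]
Apply Proposition \ref{p:test} to $h=B_\lambda/(z-\lambda)$, for which $\|h\|\asymp(\Im\lambda)^{-1/2}$. The only pole of $h/f$ in $E(\lambda)$ is a simple pole at $\lambda$. So the resulting vector satisfies
\[
\sum_k\psi(r_k-\rho(\lambda))Q_k\vx=(B_\lambda/f)(\lambda)\,\ve_\lambda .
\]
From \eqref{bump}, \eqref{ulambda} and $\rho(\lambda)\le|\lambda|$ we conclude that for all large $\lambda\in\Lambda$
\begin{equation}\label{key}
(1-\alpha)\log|\lambda|-(T-1)\Im\lambda\le\log|(f/B_\lambda)(\lambda)|+C.
\end{equation}
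It remains to find low zeros at which the right-hand side is small.

\medskip
{\bf b.} \underline{The limit function.} Choose $\lambda^{(n)}\in\Lambda$ such that $\ell=\ell_n=\log|\lambda^{(n)}|\to\infty$ and $\Im\lambda^{(n)}/\ell\to\kappa$. Start at $\lambda^{(n)}$ and repeat the following step as long as possible: move to a point of the set $\{|f-1|\ge\delta\}$ which is lower by at least $1$ and whose real part differs by at most $\ell^3$. In $O(\ell)$ steps the real part changes only by $O(\ell^4)$, so by \eqref{height} the point stays in $\CC_+$. Hence the process stops after $O(\ell)$ steps.

Denote the last point by $z_n+i$, and put $y_n=\Im z_n$, $F_n(\zeta)=f(z_n+\zeta)$. Then
\begin{gather}
\log|z_n|=\ell+o(1),\qquad\ell-C\le y_n\le(\kappa+o(1))\ell,\label{zn}\\
|F_n(i)-1|\ge\delta,\qquad|F_n(\zeta)-1|<\delta\ \text{ for }|\Re\zeta|\le\ell^3,\ \Im\zeta\le0.\label{Fn}
\end{gather}
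We claim that for large $n$
\begin{equation}\label{normal}
|F_n(\zeta)-1|\le2\max\bigl(e^{\Im\zeta},e^{\Im\zeta/(2\kappa)}\bigr),\qquad|\zeta|\le\ell/2 .
\end{equation}
In the upper half-plane the subharmonic function $\log|F_n-1|-\Im\zeta$ is at most $C\ell$ by \eqref{basic}, and it is negative on $[-\ell^3,\ell^3]$. At the points in question the rest of $\R$ has harmonic measure $O(\ell^{-2})$. This proves \eqref{normal} for $\Im\zeta\ge0$.

Next consider $\log|F_n-1|-\Im\zeta/(2\kappa)$ in the rectangle $|\Re\zeta|\le\ell^3$, $-y_n\le\Im\zeta\le0$. It is negative on the top side by \eqref{Fn}, and on the bottom side by \eqref{basic} and \eqref{zn}. On the vertical sides it is at most $C\ell$, and their harmonic measure is $O(e^{-c\ell^2})$. This completes the proof of \eqref{normal}.

After passing to a subsequence, $F_n$ converges locally uniformly to an entire function $F$ of exponential type. It is bounded in the closed lower half-plane, $F(-it)\to1$ as $t\to+\infty$, and $F(i)\ne1$. Thus $F$ is not constant, and its indicator diagram has positive length. By the Cartwright--Levinson theorem \cite[Lecture 17]{Le}, the real parts of its zeros are unbounded in both directions.

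\medskip
{\bf c.} \underline{Zeros with disjoint sets $E(\lambda)$.} We may assume that all $\Re z_n$ have the same sign. Let it be positive; in the other case one changes the sign of $\Re\zeta$ in this step. Then $|z_n+\zeta|=|z_n|+\Re\zeta+o(1)$ for bounded $\zeta$.

Given an integer $J$, choose zeros $\zeta_1,\dots,\zeta_J$ of $F$ so that
\[
\Re\zeta_{j+1}<-L_j-3,\qquad\text{where }L_j=C_0(|\zeta_j|+2)^3.
\]
By the Hurwitz theorem there are zeros $\lambda_j=z_n+\zeta_j+o(1)$ of $f$. For large $n$, relations \eqref{Fn} and \eqref{normal} allow us to apply Lemma \ref{l:channel} to $F_n$ with $r=|\zeta_j|+2$. It shows that the cluster of $\lambda_j$ lies in the disc $|z-z_n|<L_j$. Therefore
\[
\rho(\lambda_{j+1})\le|\lambda_{j+1}|<|z_n|-L_j-2<\rho(\lambda_j)-2,
\]
and the sets $E(\lambda_1),\dots,E(\lambda_J)$ are disjoint.

\medskip
{\bf d.} \underline{Choice of one zero.} By step c, the product $B=\prod_jB_{\lambda_j}$ divides $e^{iz}D(z)/(z+i)$. The latter function is bounded in $\CC_+$, and its modulus at $p_n=\Re z_n+i$ tends to $e^{-1}$. Hence
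\begin{equation}\label{blaschke}
\sum_\gamma\frac{2\Im\gamma}{|p_n-\bar\gamma|^2}\le\log\frac1{|B(p_n)|}\le C,
\end{equation}
where $\gamma$ runs over the zeros of $B$ with multiplicities and $C$ does not depend on $J$.

Let $0<\eps<1/2$, and let $M$ denote the average over the circle $|z-z_n|=\eps\ell$, which lies in $\CC_+$. Put $d_\gamma=\max(\eps\ell,|z_n-\gamma|)$. Then
\[
|z_n-\bar\gamma|^2\le d_\gamma^2+4y_n\Im\gamma,\qquad|p_n-\bar\gamma|\le1+y_n+|z_n-\gamma|\le Cd_\gamma/\eps .
\]
Consequently
\[
M\log\Bigl|\frac{z-\bar\gamma}{z-\gamma}\Bigr|=\log\frac{|z_n-\bar\gamma|}{d_\gamma}\le\frac{2y_n\Im\gamma}{d_\gamma^2}\le\frac{C\ell}{\eps^2}\,\frac{\Im\gamma}{|p_n-\bar\gamma|^2}.
\]
By \eqref{blaschke}, $M\log(1/|B|)\le C_1\ell/\eps^2$, with $C_1$ independent of $J$. Take $J\ge C_1/\eps^3$. Then for each large $n$ one of the zeros $\lambda=\lambda_j$ satisfies $M\log(1/|B_\lambda|)\le\eps\ell$.

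On the circle, $\log|f|\le\eps\ell+2$ by \eqref{normal}. Since $\lambda-z_n$ stays bounded, the Poisson kernel of the disc at $\lambda$ is at most $2$ for large $n$. The function $\log|f/B_\lambda|$ is subharmonic, so
\[
\log|(f/B_\lambda)(\lambda)|\le3\eps\ell+2 .
\]
Substitute this in \eqref{key}, divide by $\ell$ and use \eqref{zn}. As $n\to\infty$ we obtain $1-\alpha-\kappa(T-1)\le3\eps$. Since $\eps$ is arbitrary, $\alpha\ge\alpha_T$. \qed

\section{Two model cases}

{\bf a.} An atom at $-1$. This case includes all equations considered in \cite{BaL}.

\begin{corollary}\label{cor}
Let $\mu(\{-1\})\ne0$, $T>1$ and $\alpha\ge0$. The relation
\[
\cL_T\vx=\lim_{R\to\infty}\sum_{|\lambda|<R}\Bigl(1-\frac{|\lambda|}R\Bigr)^\alpha\cL_TP_\lambda\vx\qquad\text{in }L^2(0,T)
\]
holds for all $\vx\in\cM$ if and only if $\alpha\ge2-T$. For $T\ge2$ the series \eqref{control} converges unconditionally.
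\end{corollary}

\begin{proof}
As $y\to+\infty$, we have $e^{iz}\hat\mu(z)\to\mu(\{-1\})$ uniformly in $\Re z$. Hence $e^{\Im\lambda}\asymp|\lambda|$ for large $\lambda\in\Lambda$, and $\kappa=1$. In a half-plane $y>y_0$ we can write
\[
f=1-e^{-i\vartheta},\qquad\vartheta(z)=z-i\log z+i\log\bigl(-ie^{iz}\hat\mu(z)\bigr).
\]
If $y_0$ is large, then $\Re\vartheta'>1/2$ there by the Cauchy estimates, so $\vartheta$ is univalent. All but finitely many $\Omega_k$ lie in this half-plane. Each of these is mapped by $\vartheta$ into one component of $\{w:|1-e^{-iw}|<1/2\}$, and such a component contains only one point of $2\pi\mathbb Z$. Thus all but finitely many clusters consist of one simple zero. The weights of the finitely many remaining terms tend to one, and Theorem \ref{th:main} applies.
\end{proof}

In particular, for these equations the Fej\'er weights $(1-|\lambda|/R)_+$ recover the optimal control for every $T>1$. By Theorem \ref{th:real}, the same means of the state $(1,0)$ tend to infinity in norm.

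\medskip
{\bf b.} A power density. Let $d\mu=(1+\tau)^{b-1}d\tau$, $b>0$. For $y\ge1$,
\[
\hat\mu(z)=e^{-iz}\int_0^1e^{izs}s^{b-1}ds=\Gamma(b)\,e^{-iz}(-iz)^{-b}+O(1/|z|).
\]
Hence $e^{\Im\lambda}\asymp|\lambda|^{1+b}$ for large $\lambda\in\Lambda$, and $\kappa=1+b$. So every finite $\kappa\ge1$ occurs. For the uniformly distributed delay ($b=1$), the grouped series for the optimal control converges unconditionally when $T>3/2$. For $1<T<3/2$ its critical Riesz order is $3-2T$.

\end{document}
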